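# The Scope of Small In-Kind Programs When Demand Slopes Differ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Watt show that in-kind redistribution can improve on a competitive private market exactly when the mean welfare weight at some consumption level exceeds the cost of public funds. In their model, consumers who buy the same quality have the same demand curve. We determine how far this test extends when they do not. We study small deterministic programs on an interior range of qualities over which the population varies continuously. Suppose that, at each consumption level, demand slopes differ by a factor of at most $R$ and welfare weights are at most $K$ times their mean. The test gives the correct threshold in all such economies if and only if $2/R+1/K\ge1$. Beyond this boundary, we compute its exact worst-case error. We also derive the test that replaces it. Both results rest on a characterization, up to closure, of every way in which a program's cost can vary with the demand slope.

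*JEL classification*: D47, D63, D82, H42

*Keywords*: in-kind transfers, sufficient statistics, heterogeneous elasticities, multidimensional screening

## 1 Introduction

A housing authority that is considering a new subsidy can observe who rents each kind of apartment. It is much harder to observe how each tenant would respond to a change in rents. Is the first kind of information enough to decide whether a subsidy is worthwhile?

Kang and Watt (2024, Theorem 1) show that it can be. Their social planner offers a price schedule as an alternative to a competitive private market. She can improve on laissez-faire if and only if the largest welfare weight exceeds her opportunity cost of funds. Since interior laissez-faire consumption reveals a consumer's type in their model, she need only compute the mean welfare weight at each consumption level and take the maximum. We call this the *scope test*.

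In this paper, we find the limits of the scope test when consumers who buy the same quality differ in their price sensitivity. Our main results concern small deterministic programs that subsidize an interior range of qualities, over which the population varies continuously. We impose no smoothness on the programs: they may have kinks and notches at arbitrarily many scales.

Our first main result is a sharp bound. Suppose that, at each consumption level, demand slopes differ by a factor of at most $R$ and welfare weights are at most $K$ times their mean. The scope test gives the correct threshold for small programs in all such economies if and only if
$$\frac2R+\frac1K\ge1 .$$
Thus it survives twofold differences in slopes whatever the welfare weights, and two is the largest factor with this property. Outside this region, we compute the largest factor by which the test understates the return on spending, and we give an economy that attains it. For $R>2$, this factor tends to $\sqrt{R/2}$ as $K$ grows.

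Our second main result describes all the targeting that such programs can achieve. At small scales, demand is linear and consumers are uniformly spread. Let $C(e)$ be what a program then spends on consumers with demand slope $e$. We show that the attainable functions $C$ are, up to closure, exactly those that are nonnegative, nondecreasing and concave, and that never exceed $3/2$ times their running average. The extreme cases come from schedules of cusps nested inside cusps. This characterization yields the exact threshold for small programs in each economy. In a benchmark with linear demand and uniformly distributed consumption, independent of slopes and weights, the threshold applies to deterministic programs of every size.

Our paper builds on Kang and Watt (2024) and its successor, Kang and Watt (2026), which retains one-dimensional types. It belongs to the literature on self-targeting that includes Nichols and Zeckhauser (1982) and Besley and Coate (1991).

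The closest work on heterogeneous responses concerns income taxation. Jacquet and Lehmann (2017) derive first-order conditions when several types pool at each income. Sturm Becko and Sztutman (n.d.) take second derivatives along smooth reforms and show that narrowly targeted reforms can exploit differences in elasticities within an income level. The idea of sorting on elasticity through fine variation in a schedule is theirs; Blinder and Rosen (1985) is an early comparison of notches with linear subsidies. We differ in optimizing over *all* small schedules, including those that cause bunching and jumps. Such schedules determine our sharp constants.

Mathematically, a consumer's gain is given by the Hopf–Lax formula, with the demand slope in the role of time. Our concavity property is related to energy decay in Burgers' equation (see Bec and Khanin, 2007), and our $3/2$ bound uses a dilation argument that goes back to Kneser (1951). We are not aware of an earlier result showing that these restrictions are exhaustive.

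Section 2 sets out the model. Sections 3 and 4 state the main results, Section 5 derives implications, Section 6 discusses applications, and Section 7 concludes. Appendix A proves the theorems and Appendix B the propositions.

## 2 Model

We keep the market and the planner of Kang and Watt (2024) and enlarge the set of preferences.

### 2.1 Setup

Each member of a unit mass of consumers buys one unit of a good of quality $q\in[0,A]$. His utility is $v(q)$ minus his payment, where $v$ is increasing, twice continuously differentiable and privately known. He has a welfare weight $\omega\ge0$, which the planner cannot observe. Weights are bounded. Quality $q$ costs $cq$ to produce, where $c>0$.

**Assumption 1.** There are constants $0<e_0\le e_1$ such that $e_0\le-1/v''(q)\le e_1$ for all consumers and all $q$. The functions $v''$ are equicontinuous.

### 2.2 Laissez-Faire Equilibrium

The private market sells every quality at cost. Let $y$ be a consumer's choice in this market, and call $e=-1/v''(y)$ his *demand slope*. Among consumers with the same interior $y$, slopes are proportional to price elasticities. The loss from buying $q$ instead of $y$, both at cost, is
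$$\ell(q)=[v(y)-cy]-[v(q)-cq].$$
Define
$$G_y(\cdot)=\mathbf P(e\in\cdot\mid y),\qquad H_y(\cdot)=\mathbf E[\omega\mathbf 1\{e\in\cdot\}\mid y],\qquad m(y)=\mathbf E[\omega\mid y].$$
Fix a nondegenerate compact interval $J\subset(0,A)$.

**Assumption 2.** On a neighborhood of $J$, the quality $y$ has a positive continuous density $f$, and $G_y$ and $H_y$ are weakly continuous in $y$.

We maintain both assumptions. Kang and Watt take $v=\theta v_0$ for a common $v_0$, so that $G_y$ is a point mass.

We call an economy *uniform* if $y$ is uniform on $[0,A]$, the pair $(e,\omega)$ is independent of $y$, and $v(q)=cq-(q-y)^2/(2e)$, with $c>A/e_0$.

### 2.3 Social Planner's Problem

Consumers buy either from the planner or from the private market, and payments cannot be negative. A *program* is an upper semicontinuous function $s$ on $[0,A]$ with $0\le s(q)\le cq$. It prices quality $q$ at $cq-s(q)$, where a zero subsidy represents a private purchase. A consumer's gain over laissez-faire is
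$$u=\max_q\,[s(q)-\ell(q)].$$
Let $\sigma$ be the subsidy at his chosen quality.

Programs represent all deterministic mechanisms that are incentive compatible, have nonnegative payments, and give everyone at least his private-market utility. Given such a mechanism, let $s$ be the subsidy on allocated qualities and zero elsewhere, and take its upper semicontinuous envelope. Since $\ell$ is continuous, each consumer's assignment remains optimal and carries the same subsidy.

With opportunity cost of funds $\alpha$, a program changes welfare by $\mathbf E[\omega u]-\alpha\mathbf E[\sigma]$. It therefore improves on laissez-faire exactly when $\mathbf E[\sigma]>0$ and its *return*, $\mathbf E[\omega u]/\mathbf E[\sigma]$, exceeds $\alpha$. The threshold for small programs on $J$ is
$$\alpha^*(J)=\lim_{h\downarrow0}\ \sup\left\{\frac{\mathbf E[\omega u]}{\mathbf E[\sigma]}:\ s=0\text{ outside }J,\ \ 0<\max s\le h\right\}.$$
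If $\alpha<\alpha^*(J)$, some arbitrarily small programs on $J$ are improvements. If $\alpha>\alpha^*(J)$, no sufficiently small program on $J$ is one. The scope test predicts that $\alpha^*(J)=\max_J m$.

## 3 Limits of the Scope Test

Let $R\ge1$ and $K>1$. An economy has *dispersion at most $(R,K)$* on $J$ if, for each $y\in J$, the measure $G_y$ is supported on some interval $[a,Ra]$ and $H_y\le Km(y)G_y$. The second condition says that no slope class has a mean weight above $Km(y)$.

Set $\Phi(R,K)=1$ if $2/R+1/K\ge1$. Otherwise, let $\Phi(R,K)$ be the unique solution in $(1,K)$ of
$$\Phi\cdot\Big(1-\frac1K\Big)=\sqrt{\frac R2}\,\Big(1-\frac\Phi K\Big)^{3/2}.\tag{1}$$

**Theorem 1 (sharp error of the scope test).** *If an economy has dispersion at most $(R,K)$ on $J$, then*
$$\max_J m\ \le\ \alpha^*(J)\ \le\ \Phi(R,K)\max_J m .$$
*The upper bound is attained by the uniform economy in which a share $1/K$ of consumers has $(e,\omega)=(R,K)$ and the rest have $(e,\omega)=(1,0)$.*

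We call the latter the *two-group economy*. Its mean weight is $1$ at every consumption level.

### 3.1 Proof Sketch of Theorem 1

To see where the factor of two comes from, add a shallow, smooth ripple to a flat subsidy. A consumer with slope $e$ moves by about $es'(y)$ and collects an extra subsidy of about $es'(y)^2$. He keeps half of it and loses the rest through distorted consumption. If the needy are few and have slope $R$, while everyone else has slope $1$, the ripple raises the return when $R/2>1$.

This calculation ignores bunching and jumps, and it does not say how deep a ripple can be while subsidies stay nonnegative. The proof replaces it with two inequalities that hold for every schedule when demand is linear and consumers are uniformly spread. First, the average *gain* at slope $2e$ is at most the average *subsidy* at slope $e$. Second, the average gain grows no faster than $\sqrt e$. Passing from slope $1$ to $2$ and then to $R$ gives the factor $\sqrt{R/2}$. Counting the subsidies paid to the needy themselves gives (1).

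### 3.2 Discussion of Theorem 1

Take the two-group economy with $R=4$, $K=5$ and $A=2$, and offer
$$s(q)=(1-|q-1|)^2/4 .$$
A consumer with slope $1$ and $y\le1$ chooses $\min\{2y,1\}$, and the case $y\ge1$ is symmetric. This group's average subsidy is $1/6$. Every consumer with slope $4$ chooses $q=1$ and receives $1/4$; this group's average gain is $5/24$. The return is
$$\frac{\frac15\cdot5\cdot\frac5{24}}{\frac45\cdot\frac16+\frac15\cdot\frac14}=\frac{25}{22}>1,$$
although laissez-faire consumption carries no information about need. The exact threshold in this economy is $\Phi(4,5)\approx1.18$.

## 4 Optimal Targeting

We now characterize what small programs can achieve in any given economy.

### 4.1 Attainable Cost Profiles

A *schedule* is an upper semicontinuous function $s:\mathbb R\to\mathbb R_+$ with compact support. For $e>0$, let
$$u_e(y)=\max_{q\in\mathbb R}\Big[s(q)-\frac{(q-y)^2}{2e}\Big],$$
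and let $\sigma_e(y)$ be the subsidy at a maximizer. The schedule's *cost profile* and *benefit profile* are
$$C(e)=\int_{\mathbb R}\sigma_e(y)\,dy,\qquad B(e)=\int_{\mathbb R}u_e(y)\,dy .$$
As we verify in Appendix A, they are linked by
$$B(e)=\frac1e\int_0^eC(t)\,dt.\tag{2}$$
For any function $C$, we use $B$ for the running average (2). Define
$$\mathcal K=\Big\{C:(0,\infty)\to\mathbb R_+\ :\ C\text{ is nondecreasing and concave, and }C\le\tfrac32B\Big\}.$$

For a finite, possibly empty, set $T\subset(0,\infty)$, let $C_T$ be the continuous function with $C_T(1)=1$ such that
$$\frac{C_T'(e)}{C_T(e)}=\frac{2}{2e+t+t'}\qquad\text{for }t<e<t',\tag{3}$$
whenever $t<t'$ are consecutive points of $\{0\}\cup T\cup\{\infty\}$. Thus $C_T$ is piecewise linear, has its kinks at $T$, and is eventually constant.

**Theorem 2 (attainable cost profiles).** *Under locally uniform convergence on $(0,\infty)$, the closure of the set of cost profiles is $\mathcal K$. Moreover, $\mathcal K$ is the closed convex cone generated by the functions $C_T$.*

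### 4.2 The Exact Scope Test

For nonzero $C\in\mathcal K$, define
$$\rho_y(C)=\frac{\int B\,dH_y}{\int C\,dG_y},\qquad \Lambda(y)=\sup_{T\text{ finite}}\rho_y(C_T).$$

**Theorem 3 (exact threshold).** *The function $\Lambda$ is continuous on $J$, it equals $\sup_{C\in\mathcal K\setminus\{0\}}\rho_y(C)$, and*
$$\alpha^*(J)=\max_{y\in J}\Lambda(y).$$
*In a uniform economy, $\Lambda$ is constant, and some program (of any size and support) improves on laissez-faire if and only if $\Lambda>\alpha$.*

The set $T=\emptyset$ gives $\rho_y=m(y)$. If $G_y$ is a point mass, no other choice does better, because $B\le C$. We then recover the statistic of Kang and Watt.

### 4.3 Intuition for the Characterization

Cost rises with the demand slope because more responsive consumers travel farther for a subsidy. It is concave because, as the slope rises, consumers abandon more qualities and the remaining variation in subsidies becomes coarser. The bound $C\le\frac32B$ comes from the private market, which keeps subsidies nonnegative. It says that each slope class wastes at most a third of what it receives.

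Consumers with slope $t$ waste exactly a third under the *$t$-cusp*
$$q\longmapsto\frac{(L-|q-p|)_+^2}{2t}.\tag{4}$$
We call $p$ its peak, $L$ its half-width, and $[p-L,p+L]$ its base. To make two slope classes waste a third at once, we start with cusps for the higher slope. We then replace each side of each cusp with a geometric sequence of narrower cusps whose tips lie on that side. The more responsive class is unaffected, while the less responsive class now bunches at the new peaks. Repeating this step for each point of $T$ produces $C_T$.

## 5 Economic Implications

### 5.1 When Can Demand Slopes Be Ignored?

Theorem 1 concerns the worst case. For a given economy, a one-parameter family of inequalities decides whether slopes matter. Let $b_t(e)=e/2$ for $e\le t$ and $b_t(e)=t-t^2/(2e)$ for $e\ge t$.

**Proposition 1.** *For $y\in J$, we have $\Lambda(y)=m(y)$ if and only if*
$$\mathbf E[\omega\,b_t(e)\mid y]\le m(y)\,\mathbf E[\min\{e,t\}\mid y]\qquad\text{for all }t>0.\tag{5}$$
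*Condition (5) holds if $\mathbf E[\omega\mid y,e]$ is nonincreasing in $e$. It fails if $\mathbf E[\omega e\mid y]>2m(y)\mathbf E[e\mid y]$.*

The last inequality is the smooth-ripple comparison of Section 3.1. It does not detect every failure. In the two-group economy with $K=2$ it never holds, yet $\Lambda>m$ whenever $R>4$.

### 5.2 Can the Test Be Shortened?

Sets $T$ with one point decide whether $\Lambda$ exceeds $m$. By contrast, no bounded number of points suffices to compute $\Lambda$.

**Proposition 2.** *For every $n\ge0$, there is a uniform economy in which $\Lambda>\max_{|T|\le n}\rho(C_T)$.*

### 5.3 What Do Lotteries and Large Programs Add?

A risky or distant quality is an ordeal that costs responsive consumers less. The next result applies familiar ideas about ordeals (Nichols and Zeckhauser, 1982; Dworczak, 2022) and randomization (Brito et al., 1995). Consumers commit to a lottery before it is drawn.

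**Proposition 3.** *Suppose that $\omega\le Km(y)$ for all consumers, and that $\ell_i\le R\ell_j$ on $[0,A]$ for any two consumers $i,j$ with the same $y$. Then every incentive-compatible, individually rational mechanism, possibly random, has return at most*
$$\max\{1,K(1-1/R)\}\cdot\sup m .$$
*In the two-group economy, random mechanisms approach this bound.*

For mechanisms of all kinds, the boundary is therefore $1/R+1/K\ge1$, compared with $2/R+1/K\ge1$ in Theorem 1. In the two-group economy with $\Phi(R,K)\le\alpha<K(1-1/R)$, a lottery improves on laissez-faire although no deterministic mechanism does. Hence the optimality of deterministic mechanisms in Kang and Watt (2024) does not extend to our setting either.

The restriction to small interior programs in Theorem 1 cannot simply be dropped. Keep the two groups, but let $y$ be uniform on $[y_0,y_0+\eta]$. Offer only the quality $y_0-d$, with subsidy $d^2/2$. Almost no consumer with slope $1$ accepts, and the return tends to $K(1-1/R)$ as $\eta/d\to0$.

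## 6 Discussion

**Housing.** Suppose that the price elasticities of tenants in comparable apartments are within a factor of two of each other. Theorem 1 then lets an authority judge small programs for an interior range of apartments by mean welfare weights alone. The theorem does not cover the edge of the consumption distribution, where nearby qualities that nobody buys can serve as ordeals. This qualification matters when the neediest tenants occupy the very lowest qualities.

**Food assistance.** When recipients can top up, ripples are unavailable, because the effective subsidy is the running maximum $\hat s(q)=\max_{p\le q}s(p)$. With $d=\sqrt{2e_1\max s}$, every consumer has $\hat s(y)\le u\le\sigma\le\hat s(y+d)$. Writing $\hat s$ as a mixture of steps at points of $J$ shows that the threshold for small programs is $\max_{p\in J}\mathbf E[\omega\mid y\ge p]$. This is the statistic of Kang and Watt (2026), and it does not depend on slopes. The targeting that we study thus relies on a ban on topping up.

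## 7 Concluding Remarks

For small deterministic programs at interior qualities, we have found exactly how much heterogeneity in demand slopes the scope test tolerates, its largest error beyond that point, and the statistic that replaces it. We have not characterized the optimal program of unrestricted size. It also remains open what replaces $\mathcal K$ at the edge of the consumption distribution or with several goods.

## References

Bec, J., and K. Khanin (2007): "Burgers Turbulence," *Physics Reports*, 447, 1–66.

Besley, T., and S. Coate (1991): "Public Provision of Private Goods and the Redistribution of Income," *American Economic Review*, 81, 979–984.

Blinder, A. S., and H. S. Rosen (1985): "Notches," *American Economic Review*, 75, 736–747.

Brito, D. L., J. H. Hamilton, S. M. Slutsky, and J. E. Stiglitz (1995): "Randomization in Optimal Income Tax Schedules," *Journal of Public Economics*, 56, 189–223.

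Dworczak, P. (2022): "Equity-Efficiency Trade-off in Quasi-Linear Environments," working paper.

Jacquet, L., and E. Lehmann (2017): "Optimal Income Taxation with Composition Effects," IZA Discussion Paper 11019.

Kang, Z. Y., and M. Watt (2024): "Optimal In-Kind Redistribution," arXiv:2409.06112.

Kang, Z. Y., and M. Watt (2026): "Topping Up and Optimal Redistribution," arXiv:2606.28919.

Kneser, M. (1951): "Über den Rand von Parallelkörpern," *Mathematische Nachrichten*, 5, 241–251.

Nichols, A. L., and R. J. Zeckhauser (1982): "Targeting Transfers through Restrictions on Recipients," *American Economic Review*, 72, 372–377.

Rudin, W. (1991): *Functional Analysis*, 2nd ed., McGraw-Hill.

Sturm Becko, J., and A. Sztutman (n.d.): "Efficiency Criteria, Income Taxation, and Heterogeneous Elasticities." Supplemental appendix at aeaweb.org/articles/materials/25098.

## Appendix A Derivation of Main Results

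We prove Theorem 2, then Theorem 3, and finally Theorem 1.

### A.1 Preliminary Analysis

Write $I(e)=\int_0^eC$ and $\varphi(e)=3I(e)-2eC(e)$. The condition $C\le\frac32B$ reads $\varphi\ge0$. For continuous $C$, it is equivalent to $I(e)/e^{3/2}$ being nonincreasing. On an interval where $C(e)=p+ke$,
$$\varphi'(e)=p-ke.\tag{A.1}$$

Each $C_T$ lies in $\mathcal K$. It is concave because the right side of (3) drops at each point of $T$. By (A.1), $\varphi$ is a positive multiple of $(e-t)(t'-e)$ on each bounded piece $(t,t')$, and it increases on the last piece.

The set $\mathcal K$ is a closed convex cone. Elements of $\mathcal K_1=\{C\in\mathcal K:C(1)=1\}$ satisfy $\min\{1,e\}\le C(e)\le\max\{1,e\}$. They and their running averages are uniformly Lipschitz on compact subsets of $(0,\infty)$. Hence $\mathcal K_1$ is compact. Also, $\rho_y(C)$ is continuous in $C$, and it is continuous in $y$ near $J$ uniformly over $C\in\mathcal K_1$.

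For any schedule and any $e$, the function $u_e(y)+y^2/(2e)$ is convex in $y$, and $q/e$ is a subgradient for each maximizer $q$. The maximizer is therefore unique for almost every $y$, so profiles do not depend on how ties are broken.

### A.2 Proof of Theorem 2

The theorem follows from the next three claims.

**Claim 1.** *Every cost profile satisfies (2) and lies in $\mathcal K$.*

*Proof.* **Monotonicity and (2).** The function $eu_e(y)=\max_q[es(q)-(q-y)^2/2]$ is convex in $e$, has subgradient $\sigma_e(y)$, and vanishes as $e\downarrow0$. So $\sigma_e(y)$ is nondecreasing in $e$, and $eu_e(y)=\int_0^e\sigma_t(y)\,dt$. Integrating over $y$ gives both properties.

**Concavity on a grid.** Suppose first that consumers must choose from $\delta\mathbb Z$, on which $s$ has finite support. Let $Z_e$ be the set of grid points that are the unique choice of some consumer with slope $e$.

These sets shrink as $e$ rises. To see this, let $q$ be the unique choice of $(y,e)$, let $0<\kappa<1$, and put $y'=q+\kappa(y-q)$. As a function of $p$,
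$$\kappa es(p)-\frac{(p-y')^2}2=\kappa\Big[es(p)-\frac{(p-y)^2}2\Big]-(1-\kappa)\frac{(p-q)^2}2+\text{constant}.$$
Hence $q$ is the unique choice of $(y',\kappa e)$.

Over a bounded range of $e$, all but finitely many grid points stay in $Z_e$, so $Z_e$ changes finitely often. Consecutive points $a<b$ of $Z_e$ are chosen on adjacent intervals of $y$, which meet at
$$y_{ab}=\frac{a+b}2-e\,\frac{s(b)-s(a)}{b-a}.$$
Summation by parts gives $C(e)=\sum y_{ab}[s(a)-s(b)]$, where the sum is over consecutive pairs. While $Z_e$ is constant, $C$ is therefore affine, with slope
$$\sum\frac{[s(b)-s(a)]^2}{b-a}.$$
Deleting points from $Z_e$ weakly lowers this sum, by the Cauchy–Schwarz inequality. Moreover, $C$ is continuous, by almost-everywhere uniqueness of choices and bounded convergence. Thus $C$ is concave.

**Concavity in general.** For $q\in\delta\mathbb Z$, let $s^\delta(q)=\max_{|p-q|\le\delta}s(p)$. Fix $(y,e)$ with a unique maximizer $q^*$ under $s$. Let $q^\delta$ be a grid maximizer, and choose $p^\delta$ within $\delta$ of it with $s(p^\delta)=s^\delta(q^\delta)$.

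Comparison with the grid point nearest $q^*$ shows that $s(p^\delta)-(p^\delta-y)^2/(2e)\to u_e(y)$ as $\delta\to0$. Upper semicontinuity and uniqueness give $p^\delta\to q^*$, and hence $s(p^\delta)\to s(q^*)$. By bounded convergence, $C$ is a pointwise limit of concave functions.

**The $3/2$ bound.** For $x>0$, the set $\{u_e>x\}$ is the union, over $q$ with $s(q)>x$, of the open intervals with center $q$ and radius $\sqrt{2e(s(q)-x)}$. Replacing $e$ by $\lambda e$, with $\lambda>1$, dilates each interval about its center by $\sqrt\lambda$. The dilated interval lies within the $\sqrt\lambda$-dilate of the component of $\{u_e>x\}$ that contained it. Hence
$$|\{u_{\lambda e}>x\}|\le\sqrt\lambda\,|\{u_e>x\}| .$$
Since $u_e\ge0$, integration over $x$ gives $B(\lambda e)\le\sqrt\lambda B(e)$. Thus $I(e)/e^{3/2}$ is nonincreasing. ∎

**Claim 2.** *For every $b>0$, each $C\in\mathcal K$ is a uniform limit on $(0,b]$ of finite nonnegative combinations of the $C_T$.*

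*Proof.* Extend $C$ continuously to $0$ and fix $\eta>0$. Let $\hat C$ interpolate $C$ linearly on a grid $0<t_1<\dots<t_n=b$ and be constant after $b$. For a fine enough grid, $C-\eta\le\hat C\le C$ on $[0,b]$. The function $\hat C+3\eta$ then has $\varphi\ge0$ on $[0,b]$. So it belongs to the polyhedral cone $P\subset\mathbb R^{n+1}$ of functions
$$a_0+\sum_{j=1}^na_j\min\{e,t_j\}\qquad\text{with }a_j\ge0\text{ and }\varphi(t_j)\ge0\text{ for }j=1,\dots,n.$$
The constraint $\varphi(t_1)\ge0$ gives $a_0\ge\frac{t_1}2\sum_{j\ge1}a_j$. Hence $P$ is pointed and is generated by its extreme rays.

Consider a nonzero element of $P$. By (A.1), $\varphi$ is strictly concave on each bounded maximal affine piece, and strictly increasing on the final, constant piece. So $\varphi>0$ in the interior of every such piece. In particular, $a_j=0$ implies $\varphi(t_j)>0$.

At most one constraint therefore binds for each $j$. An extreme ray needs $n$ binding constraints, so it has $\varphi=0$ throughout $T=\{t_j:a_j>0\}$. Integrating (A.1) between consecutive points $t<t'$ of $\{0\}\cup T$ gives $p=k(t+t')/2$. This is (3), so the ray is spanned by $C_T$. ∎

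**Claim 3.** *The closure of the set of cost profiles is a convex cone that contains every $C_T$.*

*Proof.* Replacing $s(q)$ by $\lambda^2s(q/\lambda)$ multiplies its profile by $\lambda^3$. Adding two schedules whose supports are far enough apart adds their profiles on any given bounded range of slopes. The closure is thus a convex cone. The schedule $\mathbf 1_{[0,N]}$ has profile $N+2\sqrt{2e}$, so the closure contains $C_\emptyset$. Now let $T=\{t_1<\dots<t_n\}$.

**Construction.** Let $s_n$ be a row of $N$ identical $t_n$-cusps with abutting bases. We obtain $s_j$ from $s_{j+1}$ as follows. Write $t=t_j$ and $t'=t_{j+1}$, and put
$$r=\sqrt{t/t'},\qquad\gamma=\frac{1-r}{1+r}.$$
Take one half of a cusp of $s_{j+1}$, in coordinates where it equals $q^2/(2t')$ on $[0,L]$. Replace it with the $t$-cusps that have peaks $x_i=\gamma^iL$ and half-widths $rx_i$, for $i\ge0$. The cusp at $x_0$ is shared with the other half. Do this for every half-cusp.

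The new bases abut, since $(1+r)x_{i+1}=(1-r)x_i$. The new cusp at $x_i$ has height $x_i^2/(2t')$, so its tip lies on the old graph. It lies weakly below that graph because $(x_i-|q-x_i|/r)_+\le q$ for $q\ge0$.

Each $s_j$ is thus a continuous sum of $t_j$-cusps whose bases tile the row up to a null set. The function $\sqrt{2t_js_j}$ is $1$-Lipschitz. Let $s=s_1$. Then $s\le s_j$, with equality at the peaks and zeros of $s_j$.

**Choices under $s$.** We need two facts.

(a) If $e\ge t_j$, almost every consumer chooses a peak or a zero of $s_j$. Indeed, his objective under $s_j$ is convex on each half-base, so it is maximized at such a point. That point is also optimal under $s$.

(b) If $e\le t'=t_{j+1}$ and $y$ is interior to a half-base $[0,L]$ of $s_{j+1}$, the consumer chooses a point of $[0,L]$. The Lipschitz property gives $s(q)\le q^2/(2t')$ and $s(q)\le(2L-q)^2/(2t')$ for all $q$. Subtracting $(q-y)^2/(2e)$ from either bound gives a concave function. The first is tight and increasing at $0$, which rules out $q<0$. The second is tight and decreasing at $L$, which rules out $q>L$.

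**The profile of $s$.** Let $t=t_j<e<t'=t_{j+1}$, and consider a half-base $[0,L]$ of $s_{j+1}$. Almost every $y$ in it is interior to the base of a cusp of $s_j$, whose peak gives him a positive gain. By (a) and (b), he chooses one of the $x_i$. He prefers $x_i$ to $x_{i+1}$ exactly when $y$ exceeds
$$y_i=\Big(1-\frac e{t'}\Big)\frac{x_i+x_{i+1}}2 .$$
Total spending on this half-base is therefore
$$\frac1{2t'}\Big[L^3-\sum_{i\ge0}y_i(x_i^2-x_{i+1}^2)\Big]
=\frac{L^3}{2t'}\Big[1-\Big(1-\frac e{t'}\Big)\frac{(1+\gamma)^2}{2(1+\gamma+\gamma^2)}\Big]
=\frac{L^3}{2t'}\cdot\frac{2e+t+t'}{t+3t'},$$
where we used $(1+\gamma)^2/(1+\gamma+\gamma^2)=4/(3+r^2)$.

For $e<t'=t_1$, fact (b) shows that a consumer in a half-base of $s_1$ chooses $\min\{y/(1-e/t'),L\}$. Integration gives the same formula with $t=0$. Consumers outside the row receive nothing when $e\le t_n$.

Summing over half-bases shows that $C$ satisfies (3) below $t_n$. Since $C$ is continuous by Claim 1, it is proportional to $C_T$ on $(0,t_n]$. For $e\ge t_n$, fact (a) gives
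$$C(e)=C(t_n)\Big[1+\frac{\sqrt{e/t_n}-1}N\Big].$$
Rescaling and letting $N\to\infty$ yields $C_T$. ∎

### A.3 Proof of Theorem 3

Claim 2 gives $\Lambda(y)=\sup_{C\in\mathcal K\setminus\{0\}}\rho_y(C)$, and Section A.1 gives continuity of $\Lambda$ near $J$.

Let $s$ be a program supported in $J$ with $\max s=h>0$, extended by zero to $\mathbb R$. Put $w=u_{4e_1}$ and $W=\int w$. Then $w\le h$, and $w$ vanishes at distances above $d=\sqrt{8e_1h}$ from $J$. For fixed $\lambda\in[1/2,2]$, let
$$u^\lambda=\max_q[\lambda s(q)-\ell(q)],$$
so that $u^1=u$. The error terms below are for $h\to0$ and are uniform over such programs.

**Step 1: Replacing losses by quadratics.** Every consumer has $\ell(q)\ge(q-y)^2/(2e_1)$. Hence any maximizer of $\lambda s(q)-\ell(q)$, or of $\lambda s(q)-(q-y)^2/(2e)$, satisfies $(q-y)^2\le4e_1s(q)$. It follows that $w(y)\ge s(q)/2$, so
$$s(q)\le2w(y),\qquad(q-y)^2\le8e_1w(y).\tag{A.2}$$
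Consumers with $w(y)=0$ are unaffected. For small $h$, all others have interior $y$. At the maximizers above, Taylor's theorem and equicontinuity give $|\ell(q)-(q-y)^2/(2e)|=o(1)(q-y)^2$. Therefore
$$u^\lambda=\lambda u_{\lambda e}(y)+o(1)w(y).\tag{A.3}$$

For interior $y$ we also have $\sigma\ge u\ge u_{e_0}(y)$. Since $f$ is bounded away from zero near $J$ and $B(e)/\sqrt e$ is nonincreasing, there is a constant $\kappa>0$ with
$$\mathbf E[\sigma]\ge\kappa W.\tag{A.4}$$

**Step 2: Freezing the population on short windows.** Let $D=h^{1/4}$, so that $d/D\to0$. Let $s^z=s\mathbf 1_{[z,z+D]}$, with associated functions $u^z_e$, $B^z$ and $C^z$.

For $e\le e_1$, the value $u^z_{\lambda e}(y)$ lies between $0$ and $u_{\lambda e}(y)$. It equals the latter if the window contains $[y-d,y+d]$, and it is zero if the window misses that interval. Hence
$$\frac1D\int u^z_{\lambda e}(y)\,dz=u_{\lambda e}(y)+o(1)w(y).$$

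By (A.2) and the envelope formula in Claim 1, the map $e\mapsto u^z_{\lambda e}(y)$ is bounded and Lipschitz on $[e_0,e_1]$, with constants $O(w(y))$. It vanishes unless $|y-z|\le D+d$. By Assumption 2, $f(y)H_y$ is uniformly continuous near $J$ in the bounded-Lipschitz norm. We may therefore replace $f(y)H_y$ by $f(z)H_z$, with error $o(1)w(y)$. Integrating over $y$ and using (A.3) gives
$$\mathbf E[\omega u^\lambda]=\frac1D\iint\lambda B^z(\lambda e)\,dH_z(e)\,f(z)\,dz+o(W).\tag{A.5}$$
The same formula holds for $\mathbf E[u^\lambda]$, with $G_z$ in place of $H_z$.

**Step 3: Recovering spending.** Define
$$X=\frac1D\iint C^z\,dG_z\,f(z)\,dz,\qquad Y=\frac1D\iint B^z\,dH_z\,f(z)\,dz.$$
Both are $O(W)$, since $C^z\le\frac32B^z$. By (A.5), $\mathbf E[\omega u]=Y+o(W)$.

A consumer can keep his choice when $s$ is scaled, so $u^\lambda\ge u+(\lambda-1)\sigma$. Thus $(u^\lambda-u)/(\lambda-1)$ is at most $\sigma$ for $\lambda<1$ and at least $\sigma$ for $\lambda>1$. By (2),
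$$\frac{\lambda B^z(\lambda e)-B^z(e)}{\lambda-1}$$
is the average of $C^z$ between $e$ and $\lambda e$. By monotonicity and concavity, this average lies between $C^z(e)$ and $\lambda C^z(e)$.

Consequently, $\mathbf E[\sigma]\ge\lambda X+o(W)$ for each $\lambda<1$, and $\mathbf E[\sigma]\le\lambda X+o(W)$ for each $\lambda>1$. Letting $\lambda\to1$ after $h\to0$ gives $\mathbf E[\sigma]=X+o(W)$. By (A.4), the program's return is $Y/X+o(1)$.

**Step 4: Computing the threshold.** The ratio $Y/X$ is a weighted average of $\rho_z(C^z)$ over points $z$ within $D$ of $J$. Claim 1 and the continuity of $\Lambda$ give $\alpha^*(J)\le\max_J\Lambda$.

Conversely, fix $y_0$ in the interior of $J$ and a nonzero schedule $s_0$ with profile $C_0$. For large $n$, the function $s(q)=n^{-2}s_0(n(q-y_0))$ is a program supported in $J$. Its profile is $n^{-3}C_0$, and its support has diameter $o(D)$.

We have $s^z=s$ on a set of $z$ of measure $D-o(D)$. The other windows that meet the support have measure $o(D)$, and on them $B^z\le B$ and $C^z\le\frac32B$. Hence $Y/X\to\rho_{y_0}(C_0)$. Theorem 2 gives $\alpha^*(J)\ge\Lambda(y_0)$, and continuity extends this to all $y_0\in J$.

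**Step 5: Uniform economies.** Extend any program to an even, $2A$-periodic function on $\mathbb R$. Folding a quality back into $[0,A]$ preserves its subsidy and weakly reduces its distance from any $y\in[0,A]$. The extension thus preserves the gain and the subsidy of almost every consumer in $[0,A]$.

Truncate the extension to $[-NA,NA]$ and divide its profiles by $2NA$. As $N\to\infty$, they converge locally uniformly to the average subsidy $C(e)$ and the average gain $B(e)$ of slope-$e$ consumers under the original program. By Claim 1, $C\in\mathcal K$ and (2) holds. The program's return is therefore $\rho(C)\le\Lambda$. By Step 4, returns arbitrarily close to $\Lambda$ are attainable. ∎

### A.4 Proof of Theorem 1

The lower bound follows from Theorem 3 with $C\equiv1$.

When $2/R+1/K<1$, the left side of (1) minus the right side is increasing in $\Phi$, negative at $1$ and positive at $K$. So $\Phi$ is well defined, and it is nondecreasing in $R$.

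**Upper bound.** Fix $y\in J$. Since $\mathcal K$ is invariant under rescaling of $e$, we may assume that $G_y$ is supported on $[1,R]$. Put $\varepsilon=1/K$. We show that every $C\in\mathcal K$ satisfies
$$B(e)\le\Phi(R,K)\,[(1-\varepsilon)C(1)+\varepsilon C(e)]\qquad\text{for }1\le e\le R.\tag{A.6}$$
Jensen's inequality gives $I(2)\le2C(1)$. There are three cases.

1. If $e\le2$, then $B(e)\le B(2)\le C(1)\le C(e)$, which gives (A.6).

2. If $2<e\le2/(1-\varepsilon)$, then $B(e)\le\frac2eC(1)+(1-\frac2e)C(e)$. Since $1-\frac2e\le\varepsilon$, this gives (A.6).

3. If $e>2/(1-\varepsilon)$, let $\psi=\Phi(e,K)$ and $t=e(1-\varepsilon\psi)$. Equation (1) becomes $2(t/2)^{3/2}=e\psi(1-\varepsilon)$. The right side exceeds $2$, so $2<t<e$. Since $I(x)/x^{3/2}$ is nonincreasing in $x$,
$$I(e)\le I(t)+(e-t)C(e)\le2(t/2)^{3/2}C(1)+(e-t)C(e)=e\psi\,[(1-\varepsilon)C(1)+\varepsilon C(e)].$$
As $\psi\le\Phi(R,K)$, this gives (A.6).

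Integrating (A.6) and using $\varepsilon H_y\le m(y)G_y$, we obtain
$$\int B\,dH_y\le\Phi\Big[m(y)C(1)+\varepsilon\int\big(C-C(1)\big)\,dH_y\Big]\le\Phi\,m(y)\int C\,dG_y.$$
Theorem 3 now gives the upper bound.

**Attainment.** If $\Phi=1$, the two bounds coincide. Otherwise, let $t=R(1-\varepsilon\Phi)\in(2,R)$ and
$$C(e)=\begin{cases}(1+e)/2&\text{for }e\le2,\\[2pt] \frac32\sqrt{\min\{e,t\}/2}&\text{for }e\ge2.\end{cases}$$
This function is nondecreasing and concave. It has $\varphi(e)=e/2-e^2/4$ on $(0,2]$, $\varphi=0$ on $[2,t]$, and $\varphi>0$ afterwards. So $C\in\mathcal K$. At $e=R$, both inequalities in the display in case 3 are equalities. In the two-group economy, therefore,
$$\rho(C)=\frac{B(R)}{(1-\varepsilon)C(1)+\varepsilon C(R)}=\Phi(R,K).\qquad∎$$

## Appendix B Additional Proofs

### B.1 Proof of Proposition 1

The running average of $\min\{e,t\}$ is $b_t(e)$. On $(0,e_1]$, every $C\in\mathcal K$ has the form $a+\int\min\{e,t\}\,d\mu(t)$, with $a\ge0$ and $\mu$ a nonnegative measure. So (5) implies $\rho_y(C)\le m(y)$.

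Conversely, $t/2+\min\{e,t\}$ is a multiple of $C_{\{t\}}$. For this function, the inequality $\rho_y\le m(y)$ is exactly (5) at $t$.

If $\mathbf E[\omega\mid y,e]$ is nonincreasing in $e$, it has nonpositive conditional covariance with the increasing function $b_t$. Since $b_t(e)\le\min\{e,t\}$, condition (5) follows. The last statement is the case $t=e_1$. ∎

### B.2 Proof of Proposition 2

Let $S=\{C_T:|T|\le n\}$. Formula (3) defines a continuous map from $[0,\infty]^n$ onto $S$, where repeated points and points at $0$ or $\infty$ are discarded. So $S$ is compact.

Choose $T^*$ with $n+1$ points and put $C^*=C_{T^*}$. Then $C^*\notin S$, since it has $n+1$ kinks. Suppose that $C^*$ is the midpoint of two elements of $\mathcal K_1$. Each must be affine wherever $C^*$ is, be constant after $\max T^*$, and have $\varphi=0$ on $T^*$. By (A.1), each equals $C^*$. Thus $C^*$ is an extreme point of $\mathcal K_1$.

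Milman's theorem (Rudin, 1991, Theorem 3.25) states that, if a compact subset of a locally convex space has a compact closed convex hull, it contains every extreme point of that hull. Hence $C^*$ lies outside the closed convex hull of $S$. Strict separation gives a signed measure $\nu$, compactly supported in $(0,\infty)$, with
$$\int C^*\,d\nu>0>\max_{C\in S}\int C\,d\nu .$$
Here we have absorbed the separating constant into an atom at $1$. By equicontinuity of $\mathcal K_1$, we may take $\nu$ to have a bounded density $g$ supported in some $[a,b]\subset(0,\infty)$.

Fix $M>\sup|g|$ and $0<\eta<a$. Let
$$G=(M-g)\mathbf 1_{[\eta,b]}\,de+\eta\,\delta_b,\qquad H=Mb\,\delta_b,$$
where $\delta_b$ is the unit mass at $b$. Then
$$\int B\,dH-\int C\,dG=\int C\,d\nu+M\int_0^\eta C-\eta C(b).$$
The last two terms vanish uniformly on $\mathcal K_1$ as $\eta\to0$.

Divide both measures by the mass of $G$. They then describe a uniform economy with weight $Mb/\eta$ at slope $b$ and weight zero at all other slopes. For small $\eta$, this economy has $\rho(C^*)>1>\max_S\rho$. ∎

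### B.3 Proof of Proposition 3

Let $u_i$ and $\sigma_i$ be consumer $i$'s expected gain and expected subsidy, so that $\sigma_i-u_i$ is his expected loss. A consumer $j$ with the same $y$ can imitate him, so
$$u_j\ge\sigma_i-R(\sigma_i-u_i).$$
Let $\underline u\ge0$ be the essential infimum of gains conditional on $y$. Almost surely, $\underline u\le\sigma$ and
$$u\le\underline u+(1-1/R)(\sigma-\underline u).$$
Therefore
$$\mathbf E[\omega u\mid y]\le m(y)\,\underline u+K(1-1/R)\,m(y)\,\mathbf E[\sigma-\underline u\mid y]\le\max\{1,K(1-1/R)\}\,m(y)\,\mathbf E[\sigma\mid y].$$
Taking expectations gives the bound.

In the two-group economy, offer for each $x\in J$ an even lottery over the qualities $x\pm d$, with subsidy $d^2/2$. This is feasible for small $d$. A consumer's gain from the lottery at $x$ is
$$\frac{d^2}2-\frac{(x-y)^2+d^2}{2e}.$$
Consumers with slope $1$ gain nothing, and we assign them to the private market. Those with slope $R$ and $y\in J$ gain $(1-1/R)d^2/2$. The remaining participants have mass $O(d)$. The return thus tends to $K(1-1/R)$ as $d\to0$. If this number is below $1$, deterministic programs approach the bound, by Theorem 1. ∎
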